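# Distribution-Free Multi-Task Representation Learning: Efficient Algorithms and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task representation learning uses many related tasks to reduce the number of samples that each task needs. When the tasks share an $r$-dimensional linear representation of $\mathbb R^d$, $O(r)$ samples per task suffice statistically, whatever the covariate distributions are. We ask whether a polynomial-time learner can obtain this saving. For regression at every fixed rank it can: we give algorithms for noiseless and noisy labels that take time $d^{O(r)}$ at constant accuracy. For slowly growing rank it cannot. Assuming subexponential hardness of learning with errors, at rank $(\log d)^{\epsilon}$ no learner running in time $d^{r^{1/2-\epsilon}}$ beats random guessing by a constant. This holds with noiseless labels, with $\exp((\log d)^{1-\epsilon})$ samples per task, for both regression and halfspaces, and for learners of any form. If a vanishing fraction of the tasks may be unrelated, the problem is already hard at rank one.

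## I. Introduction

Multi-task representation learning (MTRL) rests on the premise that related tasks depend on the same few features. In the linear model, every task has a parameter vector in one unknown $r$-dimensional subspace of $\mathbb R^d$. Once enough tasks have been seen, a further task should cost about $r$ samples rather than $d$. The statistical side of this claim is well understood [1]–[3]. In particular, Aliakbarpour et al. [3] showed that a representation for halfspaces can be learned to error $\epsilon$ from $d(1/\epsilon)^{O(r)}$ tasks with $r+2$ samples each, even if every task has its own arbitrary covariate distribution. These guarantees rely on solving non-convex problems to global optimality.

The known efficient algorithms assume more. Spectral and gradient methods use isotropic covariates or a restricted isometry property [4]–[7]. The method of [8] allows task-dependent covariances, but needs at least $d$ samples per task. Trace-norm regularization [9] is distribution-free, but its sample size is polynomial in the norms of the covariates and parameters. This leaves a basic question:

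*Can the distribution-free benefit of a shared linear representation be obtained in polynomial time?*

To our knowledge, no such algorithm was known even for noiseless regression at rank two, and no lower bound excluded one at any rank. Hardness results for matrix completion [10] and robust subspace recovery [11] restrict the form of the output, so they do not rule out prediction. Hardness results for a single halfspace [12]–[14] need mislabeled examples. A noiseless task is easy by itself, given $O(d)$ samples.

Our results are as follows.

- **Fixed rank is tractable for regression.** We give a distribution-free learner that needs only $r+1$ noiseless samples per source task. A second learner tolerates noise and depends only logarithmically on norms. Both run in polynomial time for each fixed $r$.
- **In general, the answer is no.** Under a standard lattice assumption, the exponent of $d$ in the running time must grow polynomially with $r$, unless the number of samples per task is almost polynomial in $d$. This holds for noiseless regression, for realizable halfspaces, and for Gaussian covariates with task-dependent covariance.
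- **Rare unrelated tasks make rank one hard.** Our noise-tolerant learner competes with the largest noise level among the tasks. Under the same assumption, no efficient learner competes with the average level.

Several ingredients have precedents. Linearization by minors appears in matrix completion [15] and in attacks on MinRank [16]. We add a hierarchy of minors that handles degenerate covariates, and a semidefinite version that handles noise. The updates follow the closure algorithm [17] and online learning by the ellipsoid method [18].

The lower bound follows the decryption paradigm of [19]. It interpolates concentrated sums on their typical range, as in [12], [20]; see also [13], [14]. Repairing sparse errors with a short secret hint is an idea used by Jain, Lin and Sahai [21]. Here the hint is the task's own coefficient vector, and the repair is linear because a low-degree polynomial detects the errors.

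## II. Notations and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\mathrm{col}(A)$ for a column space. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The submatrix of $X$ with rows in $S$ is $X_S$. Throughout, $1\le r<d$.

**Problem Setting.** A *task* is a distribution on $\mathbb R^d\times\mathbb R$. An *environment* is a distribution on tasks. We draw $T$ source tasks and one target task independently from the environment. The learner receives $m$ i.i.d. samples from each source task. From the target we draw $n$ i.i.d. samples, stacked as $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. The learner sees $X$ and $y_1,\dots,y_{n-1}$.

**Learning Objective.** The learner outputs a prediction $\hat y$ of $y_n$. We measure either $\Pr(\hat y\ne y_n)$ or $\mathbb E(\hat y-y_n)^2$. It need not output a representation. Its running time includes reading its input, and $r,m,n,T$ are efficiently computable functions of $d$.

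An algorithm with small average error on $T+1$ given tasks also solves this problem, if the target is placed at a random position among them. Our lower bounds therefore cover that formulation too.

**Assumptions.** Each algorithm uses one of the following two assumptions. In both, $U^\star\in\mathbb R^{d\times r}$ is an unknown matrix with orthonormal columns.

**Assumption 1** (Exact fit). Every task has a parameter $\theta\in\mathrm{col}(U^\star)$ such that its samples satisfy $y=x^\top\theta$ almost surely.

The covariate distribution is unrestricted. It may depend on the task, on $\theta$ and on $U^\star$.

**Assumption 2** (Approximate fit). Labels lie in $[-1,1]$ and $\|x\|\le R$. With probability at least $1-\zeta$ over a task and its $n$ samples, some $\theta\in\mathrm{col}(U^\star)$ with $\|\theta\|\le R$ satisfies $\|y-X\theta\|^2\le n\sigma^2$. The bounds $R\ge1$ and $\sigma\le 1$ are known.

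The lower bound uses the learning with errors (LWE) problem [22], with an exponent $\beta\in(1/2,1)$.

**Assumption 3** (LWE with exponent $\beta$). There are a modulus $8\le q\le k^{O(1)}$ and an integer noise distribution with $\Pr(|e|\ge q/8)\le \exp(-k)$ for which the following holds. Let $s\in\mathbb Z_q^k$ be uniform. No randomized algorithm running in time $\exp(k^\beta)$ distinguishes, with constant advantage for all large $k$, between

- independent samples $(a,\langle a,s\rangle+e \bmod q)$ with $a$ uniform, and
- independent uniform elements of $\mathbb Z_q^{k+1}$.

The usual choice, $q\approx k^2$ with discrete Gaussian noise of width $\Theta(\sqrt k)$, satisfies the tail condition. The best known attacks on it take time exponential in $k$. Comparable assumptions are used in [13], [14].

## III. Distribution-Free MTRL

We first record what is possible without computational limits. We then present the two algorithms and the lower bound. In all upper bounds, $n\ge r+1$.

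**Prediction by Completion.** Suppose the source data define, for each $X$, a subspace $\mathcal L(X)\subseteq\mathbb R^n$. The *completion rule* finds a vector of $\mathcal L(X)$ that agrees with the visible labels and outputs its last entry. It outputs $0$ if there is none.

**Proposition 1.** Suppose $\dim\mathcal L(X)\le r$, and permuting the rows of $X$ permutes the coordinates of $\mathcal L(X)$ accordingly. Then the completion rule satisfies
$$\Pr(\hat y\neq y_n)\le r/n+\Pr(y\notin\mathcal L(X)).$$

*Proof.* If $y\in\mathcal L(X)$ and $e_n\notin\mathcal L(X)$, the completion is unique and correct. At most $r$ of the vectors $e_i$ lie in $\mathcal L(X)$. The target rows are exchangeable given the source data, so $\Pr(e_n\in\mathcal L(X))\le r/n$. ∎

**Proposition 2** (Statistical benchmark). Under Assumption 1, error $r/n+\epsilon$ is achievable with $m=n$ and $T=O(dr\log(2r)\,\epsilon^{-1}\log(2/\epsilon))$, ignoring computation.

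*Proof.* The condition $y\in\mathrm{col}(XU)$ says that $XU$ and $[y\ \ XU]$ have equal rank. It is determined by which sums of squared $j\times j$ minors of these matrices vanish, so by $O(r)$ polynomials of degree $O(r)$. A class defined by $s$ polynomial conditions of degree $D$ with $p$ parameters has VC dimension at most $2p\log_2(8eDs)$ [23]. Here this is $O(dr\log(2r))$.

Choose any $U$ consistent with all source tasks. The realizable VC bound [24], with accuracy and failure probability $\epsilon/2$, gives $\Pr(y\notin\mathrm{col}(XU))\le\epsilon$. Now apply Proposition 1. ∎

**Minors.** For $S=\{i_1<\dots<i_j\}$, let $x_S\in\mathbb R^{\binom dj}$ list the $j\times j$ minors of $X_S$, with $x_\emptyset=1$. Define
$$\partial_S(X,y)=\sum_{l=1}^j(-1)^{l-1}y_{i_l}\,x_{S\setminus\{i_l\}}.\tag{1}$$
By Laplace expansion, this vector lists the $j\times j$ minors of $[y\ \ X]_S$ that use the first column. Permuting the samples changes $x_S$ and $\partial_S$ only by relabeling and signs.

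For $A\in\mathbb R^{d\times r}$, let $C_j(A)$ be the matrix of its $j\times j$ minors, with $C_0(A)=1$. Let $Z=XA$, and define $z_S$ from $Z$ as above. The Cauchy–Binet formula gives
$$z_S=C_j(A)^\top x_S,\qquad \partial_S(Z,y)=C_{j-1}(A)^\top\partial_S(X,y).\tag{2}$$
We will also use $\sum_{j=1}^r\binom dj\le d^r$.

**Noiseless Labels.** The first algorithm keeps subspaces $V_j\subseteq\mathbb R^{\binom dj}$ for $0\le j\le r+1$. Membership $x_S\in V_{|S|}$ will certify that the rows $S$ of $XU^\star$ are linearly dependent. We say that $V$ *explains* $(X,y)$ if
$$x_S\in V_{|S|}\ \Longrightarrow\ \partial_S(X,y)\in V_{|S|-1}\qquad\text{for all }1\le|S|\le r+1.\tag{3}$$

**Algorithm 1: Closure of Minors**

1. Set $V_j=\{0\}$ for $j\le r$, and let $V_{r+1}$ be the whole space.
2. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
3. For $t=1,\dots,\tau$: if the sample $(X_t,y_t)$ of source task $t$ violates (3), choose one violating $S$ and add $\partial_S(X_t,y_t)$ to the span $V_{|S|-1}$.
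4. Apply the completion rule with $\mathcal L_V(X)=\{y':V\text{ explains }(X,y')\}$.

**Theorem 1.** Suppose Assumption 1 holds and $m=r+1$. Algorithm 1 uses $T(nd)^{O(r)}$ arithmetic operations and satisfies
$$\Pr(\hat y\ne y_n)\le\frac rn+\binom n{r+1}\frac{d^r}{T}.$$

**Noisy Labels.** The second algorithm replaces subspaces by quadratic forms. Let $W=(W_1,\dots,W_r)$, where $W_j$ is symmetric of order $\binom dj$, and fix $W_0=1$. Define
$$D_W(X)=\sum_{|S|\le r}x_S^\top W_{|S|}x_S,\qquad N_W(X,y)=\sum_{1\le|S|\le r+1}\partial_S^\top W_{|S|-1}\partial_S,$$
where $\partial_S=\partial_S(X,y)$. Write $W\succeq0$ if every block is positive semidefinite. In that case $D_W\ge1$, and we define the symmetric matrix $Q_W(X)$ by
$$y^\top Q_W(X)\,y=N_W(X,y)/D_W(X).$$
This ratio plays the role of the residual left after fitting the task's own coefficients. Bounding it is an affine constraint on $W$:
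$$H_{X,y}(W):=N_W(X,y)-(n\sigma^2+2)D_W(X)\le0.\tag{4}$$

Let $p\le d^{2r}$ be the dimension of the space of all $W$, equipped with the Frobenius norm. Set
$$B=(2n+2)(1+nR^2)^r,\qquad J=\lceil2p(p+1)\ln(4B^2d^r)\rceil .$$
A *cut* replaces an ellipsoid by the smallest ellipsoid containing a specified half of it. This multiplies the volume by at most $e^{-1/(2p+2)}$ [25].

**Algorithm 2: Ellipsoid Method on Minors**

1. Start from the ball of radius $2B$ about $0$. Let $W$ always denote the current center. Draw $\tau$ as in Algorithm 1.
2. For $t=1,\dots,\tau$: if $H_{X_t,y_t}(W)>0$, cut, keeping the half on which $H_{X_t,y_t}$ is smaller. Then, while $v^\top W_jv<0$ for some $j$ and $v$, cut, keeping the half on which this form is larger.
3. If more than $J$ cuts are required, or a violated constraint is constant in $W$, abort the updates and set all blocks of $W$ to the identity.
4. With $Q=Q_W(X)$, output $-\sum_{i<n}Q_{ni}y_i/Q_{nn}$ clipped to $[-1,1]$. Output $0$ if $Q_{nn}=0$.

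**Theorem 2.** Suppose Assumption 2 holds and $m=n$. Algorithm 2 uses $(T+J)(nd)^{O(r)}$ arithmetic operations and square roots, where $J=O(d^{4r}r\log(ndR))$. It satisfies
$$\mathbb E(\hat y-y_n)^2\le\sigma^2+\frac{8r+2}{n}+\frac{4J}{T}+4T\zeta .$$

**Computational Limits.** The next theorem is our main result.

**Theorem 3.** Fix $0<\gamma<\delta<1$ and $c>0$. Suppose Assumption 3 holds with some $\beta>(1+\gamma)/(1+\delta)$. Consider learners with any $m$ and $T$, running time at most $d^{(\ln d)^\gamma}$, and
$$n\le r\exp\big((\ln d)^{1-\delta}\big).$$
No such learner achieves any one of the following guarantees for all large $d$.

1. For $(\ln d)^{2\delta}\le r\le d^{0.99}$: error $\Pr(\hat y\ne y_n)\le\frac12-c$, or loss $\mathbb E(\hat y-y_n)^2\le1-c$, in every environment on $\{0,1\}^d\times\{\pm1\}$ that satisfies Assumption 1.
2. For $r=1$: the same error or loss in every environment on $\{0,1\}^d\times\{\pm1\}$ in which one vector of norm at most $d$ fits all but a fraction $\exp(-(\ln d)^{1-\delta})$ of the tasks exactly.
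3. For $r$ as in part 1 and fixed $\sigma>0$: loss $\mathbb E(\hat y-x_n^\top\theta)^2\le1-c$ in every Gaussian environment of rank $r$. This means that each task has $\theta\in\mathrm{col}(U^\star)$, centered Gaussian covariates with a task-dependent and possibly singular covariance, $\mathbb E(x^\top\theta)^2=1$, and labels $x^\top\theta$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Time Complexity.** For fixed $r$, Theorem 1 gives error $2\epsilon$ with $n=\lceil r/\epsilon\rceil$ in time polynomial in $d$ and $1/\epsilon$. On rational data the bit complexity is also polynomial, because each $V_j$ is spanned by vectors of minors of the input.

For growing $r$, Theorem 3 has two consequences.

1. If Assumption 3 holds for a single $\beta>1/2$, take $\delta$ near $1$, $\gamma$ small and $r=\lceil(\ln d)^{2\delta}\rceil$. Then no polynomial-time learner succeeds with $n=\mathrm{poly}(r,\log d)$, although $n=O(r)$ suffices in Proposition 2.
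2. If it holds for every $\beta<1$, fix $\epsilon\in(0,1/2)$. Take $\delta=\epsilon/2$, $r=\lceil(\ln d)^\epsilon\rceil$ and $(1-2\epsilon)\delta<\gamma<\delta$. Then time $d^{r^{1/2-\epsilon}}$ is insufficient, even with $n=\exp((\ln d)^{1-\epsilon})$. Time $d^{O(r)}$ is sufficient by Theorem 1.

The tasks in part 1 also satisfy $y=\mathrm{sign}(x^\top\theta)$, so they are realizable instances of the model in [3]. At rank $(\ln d)^\epsilon$, that paper needs only $d^{1+o(1)}$ tasks for constant error. Given a representation, the best halfspace on $O(r)$ target samples can be found by enumerating $r^{O(r)}=d^{o(1)}$ candidates. Hence the guarantee of [3] cannot be attained in polynomial time.

**Sample Complexity under Noise.** Keep the bounds on labels and covariates from Assumption 2. Suppose every task has a $\theta\in\mathrm{col}(U^\star)$ with $\|\theta\|\le R$, with $|x^\top\theta|\le1$ on its support, and with mean squared error at most $\sigma_0^2$. By Hoeffding's inequality, Assumption 2 holds with $\sigma^2=\min\{1,\sigma_0^2+\epsilon\}$ and $\zeta=e^{-n\epsilon^2/8}$. With $T=\lceil J/\epsilon\rceil$, Theorem 2 gives loss $\sigma_0^2+O(\epsilon)$ from
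$$n=O\big(\epsilon^{-2}\,[\,r\log d+\log(1/\epsilon)+\log\log(3R)\,]\big)$$
samples per task. By part 2 of Theorem 3, $\sigma_0^2$ cannot be replaced by the average error over tasks.

## IV. Proofs of Theorems 1 and 2

Steps 1 and 2 prove Theorem 1. Steps 3 to 5 prove Theorem 2.

***Step 1. The recorded relations are valid.*** Let $\mathcal K_j=\ker C_j(U^\star)^\top$. Thus $\mathcal K_0=\{0\}$, and $\mathcal K_{r+1}$ is the whole space.

**Lemma 1.** Throughout Algorithm 1, $V_j\subseteq \mathcal K_j$ for all $j$. In particular, $V_0=\{0\}$ and there are at most $d^r$ updates.

*Proof.* The inclusions hold initially. Consider an update with sample $(X,y)$ and $|S|=j$. Put $Z=XU^\star$. Since $x_S\in V_j\subseteq \mathcal K_j$, (2) shows that $Z_S$ has rank less than $j$.

By Assumption 1, $y\in\mathrm{col}(Z)$. So $[y\ \ Z]_S$ also has rank less than $j$, and $\partial_S(Z,y)=0$. By (2), the added vector lies in $\mathcal K_{j-1}$. Each update raises $\sum_{j=1}^r\dim V_j$ by one, and this sum is at most $d^r$. ∎

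***Step 2. The relations leave at most $r$ degrees of freedom.***

**Lemma 2.** For every $X$, the set $\mathcal L_V(X)$ is a subspace of dimension at most $r$.

*Proof.* The premise of (3) does not involve the labels, and its conclusion is linear in them. So $\mathcal L_V(X)$ is a subspace.

Suppose its dimension exceeds $r$. Then it projects onto $\mathbb R^I$ for some $I\subseteq[n]$ with $|I|=r+1$. As $x_I\in V_{r+1}$, there is a minimal $S\subseteq I$ with $x_S\in V_{|S|}$. This set is nonempty because $x_\emptyset=1\notin V_0$.

Choose $i\in S$, and choose $y'\in\mathcal L_V(X)$ that agrees with $e_i$ on $I$. By (1) and (3),
$$\pm x_{S\setminus\{i\}}=\partial_S(X,y')\in V_{|S|-1}.$$
This contradicts minimality. ∎

To prove Theorem 1, imagine running the updates on all $T$ tasks, and let $V^{(t)}$ be the state after $t$ tasks. Task $t+1$ is independent of $V^{(t)}$. So the probability that $V^{(\tau)}$ fails to explain $r+1$ samples from a fresh task equals the expected number of updates divided by $T$. By Lemma 1 this is at most $d^r/T$.

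If the target sample is unexplained, so is one of its subsamples of size $r+1$. Hence
$$\Pr(y\notin\mathcal L_V(X))\le\binom n{r+1}d^r/T.$$
Lemma 2 and Proposition 1 give the error bound. Every operation is linear algebra on objects of size $(nd)^{O(r)}$. ∎

***Step 3. Every positive semidefinite $W$ gives a predictor with at most $r$ degrees of freedom.*** The first assertion below is the classical bound on fermionic one-particle density matrices [26]. We include its short proof.

**Lemma 3.** If $W\succeq0$, then $Q=Q_W(X)$ satisfies $0\preceq Q\preceq I$ and $\mathrm{tr}(I-Q)\le r$. Moreover, let $y\in[-1,1]^n$, and let $\hat y_i$ be the prediction in line 4 of Algorithm 2 when label $i$ is the hidden one. Then
$$\sum_{i=1}^n(\hat y_i-y_i)^2\le y^\top Qy+8r.\tag{5}$$

*Proof.* Write each $W_j$, $0\le j\le r$, as a sum of matrices $vv^\top$. For each such $v$, define $\psi$ in the exterior power $\Lambda^j\mathbb R^n$ by $\psi_S=\langle v,x_S\rangle$. By (1), $(y\wedge\psi)_S=\langle v,\partial_S\rangle$. Thus
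$$D_W=\sum_\psi\|\psi\|^2,\qquad N_W=\sum_\psi\|y\wedge\psi\|^2 .$$
Rotating $y$ to a multiple of $e_1$ shows that $\|y\wedge\psi\|\le\|y\|\|\psi\|$. Hence $0\preceq Q\preceq I$. Also $\sum_i\|e_i\wedge\psi\|^2=(n-j)\|\psi\|^2$, so $\mathrm{tr}\,Q\ge n-r$.

Put $\Delta_i=|\hat y_i-y_i|\le2$. Clipping cannot increase the error, so $Q_{ii}\Delta_i\le|(Qy)_i|$. This also holds when $Q_{ii}=0$. Therefore
$$\Delta_i^2\le(Qy)_i^2+4(1-Q_{ii}^2)\le(Qy)_i^2+8(1-Q_{ii}).$$
Summing over $i$ and using $Q^2\preceq Q$ gives (5). ∎

***Step 4. One ball is feasible for all well-fitted samples.*** Call $(X,y)$ *well-fitted* if it admits a $\theta$ as in Assumption 2.

**Lemma 4.** The initial ellipsoid contains a ball of radius $\rho=1/(2Bd^r)$ on which $W\succeq0$ and (4) holds for every well-fitted sample.

*Proof.* Let $A=RU^\star$, $Z=XA$ and $W_j^\star=C_j(A)C_j(A)^\top$. Expanding in principal minors and using (2),
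$$\det(I+ZZ^\top)=\sum_S\|z_S\|^2=D_{W^\star}.$$
Apply the same expansion to $[y\ \ Z]$, and separate the minors that use its first column. This gives
$$\det(I+ZZ^\top+yy^\top)=D_{W^\star}+N_{W^\star}.$$
By the matrix determinant lemma,
$$\frac{N_{W^\star}}{D_{W^\star}}=y^\top(I+ZZ^\top)^{-1}y=\min_b\big\{\|y-Zb\|^2+\|b\|^2\big\}.$$
For a well-fitted sample, $b=U^{\star\top}\theta/R$ bounds the minimum by $n\sigma^2+1$. Hence $H_{X,y}(W^\star)\le-1$.

Let $I$ also denote the choice of $W$ with identity blocks. The gradient of the affine function $H_{X,y}$ has norm at most $N_I+(n+2)D_I$. Lemma 3 gives $N_I\le nD_I$. Hadamard's inequality gives
$$D_I\le\sum_{j\le r}\binom njR^{2j}\le(1+nR^2)^r.$$
So $H_{X,y}$ is $B$-Lipschitz.

Every point of the ball of radius $\rho$ about $W^\star+\rho I$ is positive semidefinite. It also lies within $\rho(d^{r/2}+1)\le1/B$ of $W^\star$, and therefore satisfies (4). Finally, $\|W^\star\|_F\le\sum_j\mathrm{tr}\,W_j^\star\le(1+R^2)^r\le B$, so the ball lies in the initial ellipsoid. ∎

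***Step 5. Counting cuts.*** Again imagine processing all $T$ tasks. With probability at least $1-T\zeta$, all their samples are well-fitted. On this event every cut retains the ball of Lemma 4. Comparing volumes bounds the number of cuts by $2p(p+1)\ln(2B/\rho)\le J$, and the algorithm does not abort.

The expected number of source tasks that violate (4) on arrival is therefore at most $J+T^2\zeta$. As in Step 2, the target violates (4) with probability at most $J/T+T\zeta$. In that case the loss is at most $4$.

The event that the target satisfies (4) is invariant under permutations of its rows. By exchangeability and (5), its contribution to the expected loss is at most $(n\sigma^2+2+8r)/n$. Adding the two contributions gives the bound. Each cut and each evaluation of $H$ or $Q$ costs $(nd)^{O(r)}$ operations. ∎

## V. Proof of Theorem 3

Each hard task is supported on a list of ciphertexts, labeled by their decryptions. One polynomial decrypts all but a few of them. A second polynomial vanishes except on those few. Multiples of the second polynomial then repair the remaining labels, using few task-specific coefficients.

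**Definitions.** Choose a rational $\delta'\in(0,\delta)$ with $\beta(1+\delta')>1+\gamma$. Put
$$\ell=\ln d,\quad k=\lceil\ell^{1+\delta'}\rceil,\quad h=\lfloor\ell/(\ln\ell)^3\rfloor,\quad K=h^2/k,\quad M=r\lceil e^K\rceil .$$
Let $q=q(k)$ be the LWE modulus, and let $L=\lceil\log_2q\rceil=O(\ln\ell)$. All estimates below are for large $d$. We have
$$K=\ell^{1-\delta'-o(1)},\qquad n/M=o(1),\qquad \ell^{1+\gamma}=o(k^\beta).\tag{6}$$

Fix $s\in\mathbb Z_q^k$. A bit $\tilde y\in\{\pm1\}$ is encrypted as $\mathsf c=(a,u)$, where $a$ is uniform, $e$ is LWE noise, and
$$u=\langle a,s\rangle+e+\lfloor q/2\rfloor\mathbf 1[\tilde y=-1]\pmod q.\tag{7}$$
For $t\in\mathbb Z_q$, let $\mathrm{rd}(t)=1$ if the cyclic distance from $t$ to $0$ is less than $q/4$, and $-1$ otherwise. Set $\mathrm{Dec}_s(\mathsf c)=\mathrm{rd}(u-\langle a,s\rangle)$. This equals $\tilde y$ whenever $|e|<q/8$.

Let $z(\mathsf c)\in\{0,1\}^{(k+1)q}$ list the indicators $\mathbf 1[a_i=v]$ and $\mathbf 1[u=v]$, for $i\in[k]$ and $v\in\mathbb Z_q$.

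***Step 1. Low-degree decryption with detectable failures.***

**Lemma 5.** For every $s$ there are real polynomials $F,G$ in $z(\mathsf c)$, of degree at most $\nu=4hL+2$, such that

1. $G(\mathsf c)=0$ implies $F(\mathsf c)=\mathrm{Dec}_s(\mathsf c)$;
2. $G$ depends only on $a$, and $\Pr(G\ne0)\le\eta:=2Le^{-2K}$ for uniform $a$;
3. the absolute values of the coefficients of $F$ sum to at most $d^{o(1)}$.

*Proof.* For $0\le l<L$, let $w_l(a)$ count the indices $i$ for which binary digit $l$ of $(a_is_i\bmod q)$ is one. Each $w_l$ is linear in $z(\mathsf c)$, and
$$\langle a,s\rangle\equiv\sum_l2^lw_l(a)\pmod q.$$
Let $I_l$ be the set of integers within $h$ of $\mathbb Ew_l$, so $1\le|I_l|\le2h+1$. Each $w_l$ is a sum of $k$ independent Bernoulli variables. Hoeffding's inequality gives $\Pr(w_l\notin I_l)\le2e^{-2K}$.

Define
$$G=\sum_l\prod_{j\in I_l}(w_l-j)^2.$$
It has degree at most $4h+2$, and it vanishes exactly when $w_l\in I_l$ for every $l$. This proves the second claim.

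For $j\in I_l$, let $P_{l,j}(w)=\prod_{j'\in I_l\setminus\{j\}}(w-j')/(j-j')$. Define
$$F=\sum_{v\in\mathbb Z_q}\ \sum_{(j_l)\in\prod_lI_l}\mathrm{rd}\Big(v-\sum_l2^lj_l\Big)\,\mathbf 1[u=v]\prod_lP_{l,j_l}(w_l).$$
Its degree is at most $2hL+1$. If $G=0$, only the term with $v=u$ and $j_l=w_l$ for all $l$ is nonzero. This proves the first claim.

Finally, $F$ has at most $q(2h+1)^L$ terms. Each is a product of at most $2hL+1$ affine factors, whose absolute coefficients sum to $k^{O(1)}$. The total is at most $\exp(O(hL\ln k))=\exp(O(\ell/\ln\ell))$. ∎

***Step 2. Repairing the failures within a common subspace.*** Let
$$\phi(\mathsf c)=(1,z(\mathsf c))^{\otimes\nu}\in\{0,1\}^{d_0}.$$
This map does not depend on $s$, and $\ln d_0=O(\nu\ln k)=o(\ell)$. There are vectors $f,g$, depending only on $s$, with $F=\langle f,\phi\rangle$, $G=\langle g,\phi\rangle$ and $\|f\|\le d^{o(1)}$.

Define an environment $\mathcal E_s^0$ as follows. Encrypt $M$ independent uniform bits $\tilde y_i$ independently, obtaining $\mathsf c_1,\dots,\mathsf c_M$. The task is the uniform distribution on the $M$ pairs
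$$x^{(i)}=\phi(\mathsf c_i)\otimes e_i\in\{0,1\}^{d_0M},\qquad y^{(i)}=\mathrm{Dec}_s(\mathsf c_i).$$
Since $d_0M\le d^{0.99+o(1)}$, we can pad the covariates with zeros to dimension $d$.

Call $i$ *exceptional* if $G(\mathsf c_i)\ne0$. Let $\mathcal U_s$ be the span of the $r$ vectors
$$f\otimes(1,\dots,1),\qquad g\otimes(1^j,2^j,\dots,M^j)\quad(0\le j\le r-2).$$
This subspace is the same for all tasks. Enlarge it to dimension exactly $r$ if necessary.

**Lemma 6.** A task with fewer than $r$ exceptional indices is fitted exactly by a vector in $\mathcal U_s$. A task drawn from $\mathcal E^0_s$ has at least $r$ exceptional indices with probability at most $e^{-rK/2}$.

*Proof.* By interpolation, some polynomial $P$ of degree at most $r-2$ satisfies
$$P(i)=\frac{y^{(i)}-F(\mathsf c_i)}{G(\mathsf c_i)}$$
at every exceptional $i$. For $r=1$ take $P=0$. Let
$$\theta=f\otimes(1,\dots,1)+g\otimes(P(1),\dots,P(M))\in\mathcal U_s.$$
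Then $\theta^\top x^{(i)}=F(\mathsf c_i)+G(\mathsf c_i)P(i)$. This equals $y^{(i)}$ at exceptional indices by the choice of $P$, and at all other indices by Lemma 5.

The indices are exceptional independently of each other. So at least $r$ of them are exceptional with probability at most
$$\binom Mr\eta^r\le(eM\eta/r)^r\le(4eLe^{-K})^r\le e^{-rK/2}.\qquad∎$$

For part 1, let $\mathcal E_s$ be $\mathcal E_s^0$ conditioned on having fewer than $r$ exceptional indices. It satisfies Assumption 1. Since $r\ge\ell^{2\delta}$ and $\delta>\delta'$, (6) gives $rK/2\ge k$. Thus $\mathcal E_s$ and $\mathcal E_s^0$ are within total variation distance $e^{-k}$.

For part 2, let $r=1$ and $\mathcal E_s=\mathcal E_s^0$. The vector $f\otimes(1,\dots,1)$ has norm at most $d^{o(1)}$. It fits all but a fraction $e^{-K/2}\le\exp(-\ell^{1-\delta})$ of the tasks.

***Step 3. A learner would distinguish LWE samples.*** First we reduce squared loss to classification. If $\mathbb E(\hat y-y_n)^2\le1-c$, clip $\hat y$ to $[-1,1]$. The clipped value satisfies $\mathbb E[\hat yy_n]\ge c/2$. A random sign with mean $\hat y$ then errs with probability at most $1/2-c/4$. So it suffices to consider a learner with error at most $1/2-c$ in every $\mathcal E_s$.

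The distinguisher requests $(T+1)M$ samples $(a,v)$ from its oracle. For each, it draws a uniform bit $\tilde y$ and forms
$$\mathsf c=(a,\ v+\lfloor q/2\rfloor\mathbf 1[\tilde y=-1]).$$
It groups the results into $T+1$ tasks, with covariates $\phi(\mathsf c_i)\otimes e_i$ and labels $\tilde y_i$. It samples the learner's input from these tasks, and accepts if the hidden label is predicted correctly. None of this uses $s$. The running time is $\exp(O(\ell^{1+\gamma}))$, which is below $\exp(k^\beta)$ by (6).

*LWE oracle.* The ciphertexts are distributed as in (7). For every $s$, the simulated tasks are within total variation distance
$$(T+1)(M+1)e^{-k}=o(1)\tag{8}$$
of independent draws from $\mathcal E_s$. This accounts for both decryption errors and conditioning. The distinguisher accepts with probability at least $1/2+c-o(1)$.

*Uniform oracle.* The ciphertexts are independent of all the bits $\tilde y$. With probability at least $1-n/M$, the index of the last target sample differs from the indices of the other target samples. In that case the hidden label is uniform and independent of the learner's input. The distinguisher accepts with probability at most $1/2+o(1)$.

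Every large $k$ arises from some $d$. This contradicts Assumption 3 and proves parts 1 and 2.

***Step 4. Gaussian covariates.*** Take the environments of part 1, and replace each task by the distribution of
$$x=M^{-1/2}\sum_{i=1}^M\xi_ix^{(i)},\qquad \xi\sim\mathcal N(0,I_M),$$
with label $x^\top\theta$ plus independent $\mathcal N(0,\sigma^2)$ noise. Here $x^\top\theta=M^{-1/2}\sum_i\xi_iy^{(i)}$ is standard normal. The distinguisher simulates these tasks from its bits $\tilde y_i$, to the precision read by the learner and with negligible sampling error. Let $y^\circ$ be the simulated noiseless label of the last target sample.

In the true environment, loss at most $1-c$ implies $\mathbb E[\hat yy^\circ]\ge c/2$ and $\mathbb E\hat y^2\le4$. Let $\bar y$ be $\hat y$ clipped to $[-\lambda,\lambda]$. By the Hölder and Markov inequalities,
$$|\mathbb E[(\hat y-\bar y)y^\circ]|\le2\cdot3^{1/4}(4/\lambda^2)^{1/4}.$$
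For a large constant $\lambda$, we therefore have $\mathbb E[\bar yy^\circ]\ge c/4$.

Now take the uniform oracle, and let $\tilde y\in\{\pm1\}^M$ be the target's bits. Let $\mathcal O$ consist of all ciphertexts, the source data, and the first $n-1$ target labels with their vectors $\xi$. Put $\mu=\mathbb E[\tilde y\mid\mathcal O]$. The vector $\xi$ of the last sample is independent of $(\mathcal O,\tilde y)$, so
$$|\mathbb E[\bar yy^\circ]|\le\lambda\,(\mathbb E\|\mu\|^2/M)^{1/2}.$$
Write $\mathsf I$ for mutual information. Pinsker's inequality, independence of the bits, and the capacity of the Gaussian channel give, in turn,
$$\mathbb E\|\mu\|^2\le2\sum_i\mathsf I(\tilde y_i;\mathcal O)\le2\,\mathsf I(\tilde y;\mathcal O)\le n\ln(1+\sigma^{-2}).$$
By (6), $\mathbb E[\bar yy^\circ]=o(1)$.

In both cases $\bar yy^\circ$ has second moment at most $\lambda^2$. The distinguisher averages it over a sufficiently large constant number of runs with fresh tasks, and compares the average with $c/8$. By Chebyshev's inequality and (8), it has constant advantage. This proves part 3. ∎

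## VI. Conclusion

We showed that the distribution-free saving promised by a shared linear representation is available in polynomial time for regression at every fixed rank. Under LWE it is unavailable at slowly growing rank, for both regression and classification. It is also unavailable at rank one if rare tasks are unrelated.

Three questions remain open. The optimal exponent of $d$ in the running time lies between $r^{1/2-\epsilon}$ and $O(r)$. Our lower bound on the samples per task exceeds $r$ by an almost polynomial factor, whereas learning each task separately takes $O(d)$ samples. Finally, our results do not decide the case of realizable halfspaces at fixed rank.
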